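# Social Networks That Never Settle: Cycles and Path Dependence in a Microfounded Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network formation model of Alaa, Ahuja and van der Schaar, agents with independent types search for friends among strangers and friends of friends. The limiting search time is known when the homophily indices are all 0 or all 1, and the intermediate case was set aside as intractable. We show that in the intermediate case the realized network need not have a limiting search time at all. For every opportunism parameter strictly between 0 and 1 and every matrix game, we construct a society whose homophily indices are all arbitrarily close to 1. In logarithmic time, the audience shares of certain groups in this society obey the replicator equation of the game, up to an arbitrarily small error. In one such society, with probability close to 1, the expected search time of one type given the current network oscillates forever by an arbitrarily large factor. In another, chance decides which of several long-run outcomes occurs. The societies are designed examples, with rare types and large but bounded out-degrees.

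## I. Introduction

A model of network evolution predicts well if its parameters determine what a large network looks like. The model of [1] has four exogenous parameters: the type distribution, homophily, social gregariousness and structural opportunism. Theorem 1 of [1] expresses the expected link formation time (ELFT) of a late-born agent through these parameters, provided that the society is either indifferent to types or fully homophilic. Other homophily indices are described there as mathematically intractable.

This paper asks how far that theorem can be extended. The ingredients of the model suggest a steady state. Types are drawn independently and never change, every agent prefers nearer types on a line, and nobody looks ahead. We show that these ingredients can nevertheless reproduce the evolutionary dynamics of any matrix game.

### A. Preview of the results

All results hold for every opportunism parameter $\gamma\in(0,1)$. They concern constructed societies that start from the empty network and have all homophily indices at least $1-\delta$, where $\delta>0$ is arbitrary.

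**1- Popularity acquisition:** Given an $n\times n$ matrix, we build a society with $n$ fully homophilic groups. Their shares of an outside audience satisfy the replicator equation of the matrix up to an error $\delta$ (Theorem 1).

**2- Friendship acquisition:** In one society, with probability at least $1-\delta$, the ELFT of one type given the current network oscillates forever by a factor of at least $1/\delta$ (Corollary 1). In another, its long-run size differs by that factor between two events of positive probability (Corollary 2).

### B. Related works

Three lines of work are relevant.

The first studies homophily and network-based search [1]–[5]. The closest general convergence result is Proposition 4 of [4]. In a mean-field multi-type version of the model of [3] with unbiased search, the type composition of new links converges to a unique steady state. That recursion is linear. In [1] an agent may reject the people it meets and keep searching, and we exploit the resulting nonlinearity.

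The second studies growing graphs in which a newcomer's type is a prescribed function of its neighbors' types. Several limits are then possible [6]. Haslegrave and Jordan [7] obtained non-convergence from a rock–paper–scissors rule, which is the nearest precedent for Corollary 1. There the cyclic competition is part of the rule. Here types are exogenous, and the competition arises from homophilic link choices alone.

The third concerns the replicator equation [8], which can display very complex behavior [9]. Placing prescribed dynamics on an attracting simplex of a competitive system is an idea of Smale [10]. Our averaging step is standard in stochastic approximation [11], and the function $x_1x_2x_3$ used for Corollary 1 is classical [8].

## II. Model

### A. Network model

We recall the model of [1]. The network starts empty. At each date $t=1,2,\dots$ agent $t$ is born, with a type $\theta_t$ drawn independently from a distribution $p$ on $\{1,\dots,|\Theta|\}$. We allow labels of probability zero, which only serve to fix the distances between types. If $i$ links to $j$, then $j$ is a *friend* of $i$. The history up to date $t$ is $\mathcal F_t$.

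### B. The meeting process

Let $\mathcal K_{i,t}$ be the set of friends of friends of $i$ at the start of date $t$. As in [2], it excludes $i$ and its current friends. All remaining agents are *strangers*. If $\mathcal K_{i,t}$ is nonempty, then with probability $1-\gamma$ agent $i$ meets a uniform member of it. Otherwise $i$ meets a uniform stranger.

### C. Agents' actions and utility functions

A type-$\theta$ agent gains $\alpha_{\theta\theta'}>0$ from a type-$\theta'$ friend. For each $\theta$, this benefit is a strictly decreasing function of $|\theta-\theta'|$. An agent with accumulated benefit $u$ accepts a new benefit $\alpha$ exactly when $v(u+\alpha)-v(u)$ exceeds the link cost. The function $v$ is smooth, increasing and concave, with $v(0)=0$. In our examples all types share the same $v$, and the cost is 1.

### D. The exogenous parameters

A *society* is a choice of $p,\alpha,v,\gamma$. The homophily index of type $\theta$ is
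$$h_\theta=1-\frac{\sum_{m\ne\theta}p_m r_\theta(m)}{1-p_\theta},$$
where $r_\theta(m)$ is the largest possible fraction of type-$m$ agents among the final friends of a type-$\theta$ agent. Gregariousness is the number of links an agent forms when it links only to its own type.

The link formation time $T_i$ is the number of dates from the birth of $i$ to its last link, inclusive. The *current ELFT* of type $\theta$ is
$$\tau_\theta(t)=\mathbb E[T_{t+1}\mid\mathcal F_t,\ \theta_{t+1}=\theta].$$
This is the mean search time a newcomer faces in the network that has actually formed.

## III. Popularity acquisition: which dynamics can a society follow?

Our societies contain $n$ fully homophilic, equally gregarious types called *clans*, and a distinguished *observer* type $o$. Fix an integer $k\ge2$. An agent outside the clans is a *fan* of clan $a$ if it has more than $k+2$ friends in that clan. Let $X_a(t)$ be the number of fans of clan $a$ at date $t$, divided by the sum of these numbers over all clans.

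For a real $n\times n$ matrix $A$ and a probability vector $x$, put
$$\Delta_a(x)=(Ax)_a-x\cdot Ax,\qquad \rho=\frac{2n+1}{3n}.$$
The replicator equation is $\dot x_a=x_a\Delta_a(x)$. Distances between vectors are in the maximum norm.

**Definition 1** (*Tracking a game*). Given $\delta,\eta,\varepsilon>0$, the network *tracks $A$ from $x^0$* if there are a date $t_0$ and a Lipschitz curve $x(s)$, $s\ge\eta\ln t_0$, of probability vectors that starts within $\delta$ of $x^0$ and satisfies the following for every $a$.

- **(a)** For almost every $s$, $\ |\dot x_a-x_a\Delta_a(x)|\le\delta$.
- **(b)** For all $t\ge t_0$, with $s=\eta\ln t$,
$$|X_a(t)-x_a(s)|\le\delta,\qquad \Big|\gamma\varepsilon\,\tau_o(t)-\sum_{j=0}^k(1-\rho x_n(s))^j\Big|\le\delta .$$
- **(c)** $\liminf_{s\to\infty}\Delta_a(x(s))\le\delta$.

Condition (c) prevents the error in (a) from permanently suppressing a rare clan that has an advantage.

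**Theorem 1** (*Every matrix game is played by some society*). Let $\gamma,\delta\in(0,1)$, let $n,k\ge2$, and let $A$ be any real $n\times n$ matrix. There are $\eta,\varepsilon>0$ and a society with opportunism $\gamma$, with $n$ clans and with all homophily indices at least $1-\delta$, such that the following hold. The clan probabilities may be any numbers in $(0,\varepsilon^2]$, with one majority type taking the remaining probability.

1. Almost surely the network tracks $A$ from some point.
2. For every probability vector $x^0$, it tracks $A$ from $x^0$ with positive probability.
3. If clan 1 has probability $\varepsilon^2$ and the other clans have a sufficiently small common probability, it tracks $A$ from $(1,0,\dots,0)$ with probability at least $1-\delta$.

The mechanism is imitation. A newcomer links to a few strangers. If one of them is a fan of an acceptable clan, the newcomer meets that clan through this friend and spends the rest of its linking budget there. A distant clan gives small benefits, so this takes many links and creates a new fan. A nearer clan satisfies the newcomer after a few links and creates none. Clans can therefore obstruct each other's transmission, and such obstructions turn out to generate every payoff matrix. All proofs are in the Appendix.

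## IV. Friendships acquisition: does the search time settle?

**Corollary 1** (*Slight tolerance can produce perpetual cycles*). For all $\gamma,\delta\in(0,1)$ there is a society with opportunism $\gamma$, three clans and all homophily indices at least $1-\delta$ in which, with probability at least $1-\delta$,
$$\limsup_t\tau_o(t)\ge\frac1\delta\liminf_t\tau_o(t),\qquad 0<\liminf_t\tau_o(t)<\infty,$$
and each clan has $\limsup_tX_a(t)\ge1-\delta$ and $\liminf_tX_a(t)\le\delta$. If the three clans are instead given equal probabilities, the same event has positive probability.

In the second case the clans agree in all four exogenous parameters, and yet they take turns holding almost the whole audience.

**Corollary 2** (*History can decide the outcome*). For all $\gamma,\delta\in(0,1)$ and $n\ge2$ there are a constant $\tau^*>0$ and a society with opportunism $\gamma$, with $n$ equally probable clans and with all homophily indices at least $1-\delta$, that has the following property. For each clan $a$ there is an event $E_a$ of positive probability on which $X_a(t)\ge1-\delta$ for all large $t$. For all large $t$, $\tau_o(t)\le\tau^*$ on $E_n$, while $\tau_o(t)\ge\tau^*/\delta$ on $E_1$.

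These examples come arbitrarily close to two regimes in which the search time does settle. If $\gamma=1$, a newcomer meets only strangers, whose types are asymptotically independent with law $p$. If all homophily indices equal 1, Theorem 1 of [1] gives the limit.

## V. Discussion and Future Extensions

### A. Network prediction

At intermediate homophily, no function of the exogenous parameters gives the long-run search time of the realized network in every society. This remains true when the utility functions are known in full.

The examples do not say that typical societies cycle. They are finely designed, and their cycles unfold on the scale of $\ln t$. Corollary 1 also concerns the current ELFT. We do not decide whether its average over all realizations converges, since different realizations may be out of phase. The case $\gamma=0$ and the least number of types needed for a cycle remain open.

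### B. Policy design

The proof of part 2 of Theorem 1 describes a recommendation policy. It redirects one meeting of each agent of a single type, up to a finite date. In the society of Corollary 2, this temporary intervention selects the permanently dominant clan with probability as close to 1 as desired.

## Appendix

### A. Construction of the society

**Lemma 1** (*Obstructions generate all games*). Every real $n\times n$ matrix can be written as
$$A_{aj}=r_a+r'_j-\sum_{b=1}^B\lambda_b\,\mathbf 1[a\le m_b]\,\omega_{ba}\,\omega_{bj},$$
where $r,r'\in\mathbb R^n$, $\lambda_b>0$, $1\le m_b\le n$, and each $\omega_b$ is a strictly positive probability vector.

*Proof.* These matrices form a convex cone. If the cone is not the whole space, some $W\neq0$ has nonpositive inner product with all of them. Then $W$ has zero row and column sums. By scaling and continuity,
$$\sum_{a\le m}\sum_jW_{aj}\omega_a\omega_j\ge0\quad\text{for all }m\text{ and all }\omega\ge0.$$
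Let $i$ be the least index whose row or column is nonzero.

Taking $m=i$ and $\omega=e_i$ gives $W_{ii}\ge0$. For $j>i$, taking $m=i$ and $\omega=ue_i+e_j$ with $u\downarrow0$ gives $W_{ij}\ge0$. Row $i$ is thus nonnegative with sum zero, so it vanishes.

Now $m=n$ and $\omega=e_i+ue_j$ with $u\downarrow0$ give $W_{ji}\ge0$. So column $i$ vanishes too, a contradiction. ∎

We fix this representation. We then choose $\eta$ small, and finally $\varepsilon$ small with $\varepsilon^{-1/8}$ an integer. Put
$$\zeta=\varepsilon^{1/8},\quad R=\varepsilon^{-1/2},\quad M=\varepsilon^{-9/8},\quad D=\varepsilon^{-5/4},\quad L=\varepsilon^{-2},\quad Z=\varepsilon^{-3}.$$

**Types.** Three kinds of types are *closed*, meaning that they link only to their own type:

- each clan, whose members form $L$ links;
- a *ballast* type of probability $\delta/2$, whose members form $D$ links;
- a *majority* type, whose members form one link.

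The other types are *seekers*. Seeker type $c$ has probability $\varepsilon w_c$, where $\sum_cw_c=1$. It has a patience $k_c$ and a set $H_c$ of seeker types that it *hears*. It also has a set of *accepted* clans, some of which are *light*.

| Seeker type | $k_c$ | Accepted clans | Light clans | Hears |
|---|---|---|---|---|
| pool | 2 | all | all | all seekers |
| reader of clan $a$ in bank $b$, $1\le b\le B+1$ | 1 | $a,\dots,n$ | $a$ | all seekers |
| judge $b$, $1\le b\le B$ | 2 | all | $1,\dots,m_b$ | all judges and banks $1,\dots,b$ |
| observer | $k$ | $n$ | $n$ | all seekers |

**Weights.** Choose $0<\mu_1<\dots<\mu_B\le1/(8n)$ so that the vectors $\mu_b\omega_b$ increase strictly in every coordinate. For $b\le B$, give the readers of clan $a$ in banks $1,\dots,b$ total weight $\mu_b\omega_{ba}$. Bank $B+1$ brings the total for clan $a$ to $1/(4n)+\eta\tilde r_a$, where
$$\tilde r_a=r_a-\frac2\rho\sum_b\lambda_b\mathbf 1[a\le m_b]\,\omega_{ba}.$$
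Judge $b$ has weight $\eta\lambda_b/\rho$, and the observer has weight $\eta^2$. The pool has the remaining weight $w_P=3/4+O(\eta)$. The majority type takes the remaining probability, which is at least $1-\delta$.

**Labels.** Let $N$ exceed the number of types just listed. Call the labels $3Ns+1,\dots,3Ns+N$ *site* $s$. Give the types distinct labels as follows:

- the clans have labels $1,\dots,n$;
- judge $b$ is in site $B+b+1$;
- bank $b$ is in site $2(B+b)+1$;
- the pool and the observer are in site $4B+3$;
- the ballast is in site $8B+7$, and the majority has the next label.

From a label in site $s$, every label in sites $1,\dots,2s-1$ is strictly nearer than every clan. Every label in sites $2s+1$ and above is strictly farther than every clan. Each seeker therefore sees the types in this order of increasing distance: the seekers it hears, the clans $n,n-1,\dots,1$, the unheard seekers, the ballast, and the majority.

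**Benefits.** For the moment take $v(u)=\min\{4u,\ u+3/2,\ Z+5/2\}$. A first link is accepted iff $\alpha>1/4$. Once $u\ge1/2$, a link is accepted iff $\alpha>1$ and $u<Z$.

A closed type that should form $\ell$ links gains $Z/(\ell-1/2)$ from its own type and less than $1/4$ from all others. Seeker type $c$ has benefits in the following ranges.

| Type of the friend | Benefit |
|---|---|
| heard seekers, and accepted clans that are not light (together called *heavy*) | $\big(Z/(k_c+1),\ Z/(k_c+\frac12)\big)$ |
| light clans | $(Z/R,\ 2Z/R)$ |
| other clans, unheard seekers, ballast | $(1/2,\ 3/4)$ |
| majority | $(0,\ 1/4)$ |

The ranges respect the order of distances, so the benefits can be chosen strictly decreasing in distance. Choose them generically, so that no decision is a tie. Only finitely many comparisons can occur. We may therefore replace $v$ by a smooth, strictly increasing, strictly concave approximation with $v(0)=0$ without changing any decision.

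Closed types have $h=1$. Seekers never accept the majority, so their indices are at least $1-\delta$.

Call an agent *finished* once its accumulated benefit exceeds $Z$. We use these consequences of the construction.

- An unfinished agent accepts its own type, and no agent has more than $L$ friends.
- After its first link, a seeker accepts only heavy and light types.
- A seeker finishes after at most $k_c+1$ heavy links or $R$ light links. In particular, it has at most $k+2$ friends outside the clans.
- A seeker with one ballast friend and at most $k_c$ heavy friends is unfinished. To finish using light links, it needs at least $R/(4k+4)$ of them.

### B. The search of one newcomer

An agent is *ready* if it and all its friends are finished. The network is *$\sigma$-regular* at date $t$ if:

- the ballast and each seeker type $\theta$ have $(1\pm\sigma)p_\theta t$ members;
- the clans have at most $2n\varepsilon^2t$ members in total;
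- all but $4\sigma t$ agents are ready.

**Lemma 2** (*Old agents have finished*). For $0<\sigma\le1/2$ there is $C=C(\sigma,\gamma,L)$ with the following property. For a type of probability $p>0$, with probability at least $1-\sigma$, at every date $t\ge C/p$ the type has $(1\pm\sigma)pt$ members and those born by $(1-\sigma)t$ are finished.

*Proof.* By Kolmogorov's inequality on dyadic blocks, the count bound holds for all $t\ge C/(2p)$ except with probability $O(1/(\sigma^2C))$. While it holds, and if $C$ is large, an unfinished member meets a stranger of its own type with probability at least $\gamma p/4$ per date.

A member born at date $i$ must finish by $t_i=\max\{i/(1-\sigma),C/p\}$. It needs at most $L$ such meetings during $[(1-\sigma)t_i,t_i]$. For large $C$ it fails with probability at most $\exp(-\gamma\sigma pt_i/64)$. The sum $\sum_ip\exp(-\gamma\sigma pt_i/64)$ tends to 0 as $C\to\infty$, uniformly in $p$. ∎

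Applying the lemma at dates $\lfloor(1-\sigma)t\rfloor$ and $t$ shows that agents born by $(1-\sigma)^2t-1$ are ready at $t$. Hence almost surely, for every $\sigma$, the network is eventually $\sigma$-regular.

Each seeker receives a *state* at age $M$:

- state $a$ if it is finished, with at least $R/(4k+4)$ friends in clan $a$ and at most $k+2$ other friends;
- state 0 if it is finished with at most $k+2$ friends;
- *faulty* otherwise.

Let $z_{ca}(t)$ be the number of type-$c$ agents with state $a$ at date $t$, divided by $\varepsilon w_ct$. Let $\varphi(t)$ be the largest such ratio for the faulty state. For clans $a$, define
$$q_{ca}=\frac{\sum_{c'\in H_c}w_{c'}z_{c'a}}{w(H_c)},\qquad Q_c=\sum_{a\text{ accepted by }c}q_{ca},$$
$$F_{ca}(z)=\mathbf 1[a\text{ is light for }c]\ q_{ca}\sum_{j=0}^{k_c-1}(1-Q_c)^j,$$
where $w(H_c)$ is the total weight of $H_c$.

In the next lemma the constants may depend on $\eta$. They do not depend on $\varepsilon$, $\sigma$, $t$ or the clan probabilities.

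**Lemma 3** (*Search is imitation*). Let $\sigma\le\varepsilon^3$, let $t$ be large in terms of $\varepsilon$ and $\sigma$, and let the network be $\sigma$-regular at $t$. Condition on $\mathcal F_t$ and on agent $i=t+1$ having seeker type $c$.

1. The agent becomes faulty with probability $O(\zeta)$.
2. The probability $\pi_{ca}$ that it reaches state $a\ge1$ satisfies
$$\pi_{ca}=F_{ca}(z)+O(\zeta+\varphi),\qquad \pi_{ca}\ge(1-O(\zeta+\varphi))F_{ca}(z)-O(\sigma/\varepsilon).$$
3. For the observer, $\gamma\varepsilon\tau_o(t)=\sum_{j=0}^k(1-q_{on})^j+O(\sqrt{\zeta+\varphi})$.
4. If at least $p_at/2$ members of clan $a$ are finished, a pool agent reaches state $a$ with probability at least $\gamma p_a/8$.

*Proof.* Call a stranger meeting *stray* if it is with a clan member, an agent born after $t$, or an agent not ready at $t$. During the first $M$ dates, each meeting is stray with probability $O(\varepsilon^2)$.

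We describe four kinds of phases. Given the past, each ends as described, and within $M/(k+4)$ dates, with probability $1-O(\zeta)$. The time bounds follow from Markov's inequality, since every mean duration is $O(1/\varepsilon)$.

*Start.* Before its first link, $i$ meets a ready ballast agent with probability at least $\delta/4$ per date. It meets any other acceptable agent with probability $O(\varepsilon)$. So its first friend is a ready ballast agent, after mean time $O(1)$. From then on $\mathcal K_i$ contains $D$ unacceptable agents, so any particular friend of a friend is met with probability at most $1/D$ per date.

*Sampling.* Suppose the other friends of $i$ are at most $k_c$ ready seekers, each in state 0 or in the state of a clan that $c$ does not accept. Then $\mathcal K_i$ has $O(1)$ acceptable members. A link to one of them, or a stray meeting, has probability $O(\varepsilon^{5/4})$ per date. Each ready heard seeker, with $O(1)$ exceptions, is a stranger and is met with probability $(1+O(\sigma))\gamma/t$. So the phase ends with a link to a ready heard seeker, after mean time
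$$\frac{1+O(\zeta)}{\gamma\varepsilon\,w(H_c)}.$$
Compare the probabilities per date. The phase ends on time with a friend in state $a$ with probability $q_{ca}+O(\zeta)$, and this probability is at least $(1-O(\zeta))q_{ca}-O(\sigma/\varepsilon)$. The new friend is in state 0 or an unaccepted state with probability $1-Q_c+O(\zeta+\varphi)$.

*Catch.* Suppose the new friend is in an accepted state $a$ and is among the first $k_c$ seeker friends. Since $|\mathcal K_i|\le2D$, agent $i$ links to one of that friend's clan-$a$ friends with probability of order $R/D=\varepsilon^{3/4}$ per date. Any other link has probability $O(\varepsilon)$ per date. So the next friend is a finished member of clan $a$, after mean time $O(\varepsilon^{-3/4})$.

*Flood.* Suppose $i$ has a ballast friend and at most $k_c$ ready seeker friends, and now links to a finished member of an accepted clan $a$. From then on $\mathcal K_i$ has at least $L/2$ members of that clan and at most $2D$ others. While $i$ is unfinished, each date gives a link to the clan with probability at least $(1-\gamma)/2$. Any other link has probability $O(\varepsilon+D/L)=O(\varepsilon^{3/4})$ per date. At most $R$ links remain, so all go to clan $a$ except with probability $O(\varepsilon^{1/4})$. The mean time is $O(R)$. The final state is $a$ if the clan is light and 0 if it is heavy.

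The search thus consists of a start, up to $k_c+1$ sampling phases, and possibly a catch and a flood. It departs from this pattern with probability $O(\zeta+\varphi)$. Summing over the number $j<k_c$ of unsuccessful samples gives both estimates in part 2. For the multiplicative estimate, note that the term $j=0$ of the sum equals 1.

For part 3, sampling phase $j+1$ is reached with probability $(1-q_{on})^j+O(\zeta+\varphi)$, for $0\le j\le k$. The other phases take mean time $O(\varepsilon^{-3/4})$. On every path, $k+1$ meetings with strangers of its own type finish the agent. Regularity and Chernoff's bound for later births therefore give $\mathbb E T_i^2=O(\varepsilon^{-2})$. By Cauchy–Schwarz, departures from the pattern contribute $O(\sqrt{\zeta+\varphi}/\varepsilon)$ to the mean.

Part 1 must also allow faulty samples. After the start, and before any link to a clan, exclude stray meetings and links to friends of friends outside the clans. The seeker friends of $i$ have $O(1)$ friends outside the clans, whatever their states. The excluded events therefore have probability $O(M\varepsilon^2+M/D)=O(\zeta)$.

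Heard seekers are met at a rate of order $\varepsilon$. So, except with probability $O(\zeta)$, within $M/2$ dates agent $i$ either finishes with $k_c+1$ seeker friends or links to a finished clan member. The first case gives state 0. The second starts a flood, whose analysis did not use the states of the seeker friends.

For part 4, the meeting just after the start is with a finished stranger of clan $a$ with probability at least $\gamma p_a/4$. A flood follows. ∎

### C. From imitation to the replicator equation

Let $\xi_{ca}(u)$ be $1/(\varepsilon w_c)$ times the indicator that agent $u$ has type $c$ and reaches state $a$. Put
$$\pi_{ca}(u)=\mathbb E[\xi_{ca}(u)\mid\mathcal F_{u-1}],\qquad \bar z(t)=\frac1t\int_0^t\pi(\lceil u\rceil)\,du .$$
The variable $\xi(u)$ is $\mathcal F_{u+M}$-measurable. Along each residue class modulo $M+1$, the differences $\xi(u)-\pi(u)$ are thus bounded martingale differences. By Azuma's inequality, for every $\sigma>0$,
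$$\mathbb P\Big(\sup_{t\ge t_0}\|z(t)-\bar z(t)\|>\sigma\Big)\to0\quad\text{as }t_0\to\infty. \tag{1}$$
This is uniform in the clan probabilities, and the same holds for the faulty counts.

Call a run *good from $t_0$* if $t_0$ is large enough for Lemma 3 with $\sigma=\varepsilon^3$ and, at every $t\ge t_0$, the network is $\varepsilon^3$-regular, $\|z-\bar z\|\le\zeta$ and $\varphi\le\sqrt\zeta$.

Suppose the network is $\varepsilon^3$-regular from a large date $t_0$ on, and the averaging errors in (1) are at most $\zeta$. Lemma 3(1) gives $\varphi(t)\le t_0/t+O(\zeta)$, so the run is good from $t_0/\zeta$. In particular, almost every run is good from some date.

Take $\varepsilon$ so small that on good runs all the errors in Lemma 3 are at most $\eta^2$. From here on, constants do not depend on $\eta$ or $\varepsilon$. A prime denotes $d/d\ln t$. On a good run,
$$\bar z'=\pi-\bar z=F(\bar z)-\bar z+O(\eta^2).$$
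We now evaluate $q$ and $F$ at $\bar z$, and use the index $b$ for judge $b$. Put
$$y_a=\sum_cw_c\bar z_{ca},\qquad Y=\sum_ay_a\le1,\qquad x=y/Y.$$
The pool has $F_{ca}=y_a(2-Y)$, and a reader of clan $a$ has $F_{ca}=y_a$. Hence
$$y_a'=(\Lambda+\eta\tilde r_a)y_a+\frac\eta\rho\sum_b\lambda_bF_{ba}+O(\eta^2), \tag{2}$$
where
$$\Lambda=w_P(2-Y)+\frac1{4n}-1=\frac34(\rho-Y)+O(\eta).$$
Almost surely the network is eventually $\sigma$-regular for every $\sigma$, and $z-\bar z\to0$. So Lemma 3(2) also gives
$$\pi_{ca}\ge(1-\eta^2)F_{ca}(\bar z)-o(1)\quad\text{as }t\to\infty. \tag{3}$$

**Lemma 4** (*Good runs track the game*). Let all clan probabilities be positive. Almost surely, if the run is good from $t_0$ and $Y(t_0)\ge1/2$, the network tracks $A$ from every point within $\delta/2$ of $y(t_0)/Y(t_0)$.

*Proof.* Summing (2) gives $Y'=\frac34Y(\rho-Y)+O(\eta)$. Thus $Y$ stays at least $1/2$, and (2) gives $x'=O(\eta)$ throughout. After logarithmic time $O(\ln(1/\eta))$ we have $Y=\rho+O(\eta)$, and hence $y'=O(\eta)$.

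A reader $c$ of clan $a$ satisfies $\bar z_{ca}'=y_a-\bar z_{ca}+O(\eta^2)$, and $\bar z_{cj}'=-\bar z_{cj}+O(\eta^2)$ for $j\ne a$. After a further logarithmic time $O(\ln(1/\eta))$, it follows that $\bar z_{ca}=y_a+O(\eta)$ and $\bar z_{cj}=O(\eta)$. During these two periods $x$ moves by $O(\eta\ln(1/\eta))<\delta/2$.

From then on, the choice of reader weights gives $q_{ba}=\omega_{ba}y_a+O(\eta)$. Therefore
$$F_{ba}=\mathbf 1[a\le m_b]\,\omega_{ba}\,y_a\,(2-\rho\,\omega_b\cdot x)+O(\eta).$$
Substitute this in (2) and use Lemma 1. With $g_a(x)=(Ax)_a-r'\cdot x$, where $r'$ is the vector from that lemma,
$$y_a'=y_a(\Lambda+\eta g_a(x))+O(\eta^2). \tag{4}$$
Since $g_a-x\cdot g=\Delta_a$, we get $x_a'=\eta x_a\Delta_a(x)+O(\eta^2)$. This is (a) in the time $s=\eta\ln t$.

Apart from faulty agents and at most $M$ agents who have no state yet, the fans of clan $a$ are exactly the seekers in state $a$. Together with Lemma 3(3) and $y_n=\rho x_n+O(\eta)$, this gives (b).

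For (c), let $G=\Lambda+\eta\,x\cdot g(x)$. By (4), $Y'=YG+O(\eta^2)$, so $G'=-w_PYG+O(\eta^2)$. Thus eventually $G=O(\eta^2)$.

Let $m=\liminf_t y_a$, which is positive by Lemma 3(4). By (3), each reader of clan $a$ has $\liminf\bar z_{ca}\ge(1-\eta^2)m$. Each judge therefore has $\liminf q_{ba}\ge(1-O(\eta))\omega_{ba}m$. Applying (3) to the pool, the readers and the judges gives
$$\sum_cw_c\pi_{ca}\ \ge\ m\big(1+\Lambda+\eta g_a-O(\eta^2)\big)-o(1)\ \ge\ m\big(1+\eta\Delta_a-O(\eta^2)\big)-o(1).$$
The running average of the left side is $y_a$. Hence $m\ge m(1+\eta\liminf\Delta_a-O(\eta^2))$. Dividing by $m$ gives $\liminf\Delta_a\le O(\eta)$, which is (c). ∎

### D. Proof of Theorem 1

**Part 1.** Suppose at least one clan has positive probability, and let $m=\liminf Y$. Lemma 3(4) gives $m>0$. Applying (3) to the pool gives $m\ge(1-\eta^2)w_P\,m(2-m)$. So almost surely
$$\liminf Y\ge2/3-O(\eta)>0.6, \tag{5}$$
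and Lemma 4 applies.

**Part 2.** Modify the process up to a date $t_1$ as follows. A pool agent whose only friend is a ballast agent draws $a$ with law $x^0$. It then meets a uniform finished stranger of clan $a$, if there is one. Each such meeting has positive probability in the original process, and only finitely many dates are affected. The modified law is therefore absolutely continuous with respect to the original one.

Every redirected meeting produces a link, so Lemma 2 and (1) hold uniformly in $t_1$. Lemma 3 is unchanged for the other seekers. Once every clan has finished members, a redirected pool agent goes from the start directly to a flood. It reaches state $a$ with probability $x^0_a+O(\eta^2)$, and Lemma 3(1) still holds for it. On a good run, until $t_1$, we thus have
$$y_a'=\tfrac34x^0_a-\big(1-\tfrac1{4n}\big)y_a+O(\eta).$$
With probability tending to 1 as $t_1\to\infty$, the run is good from a date long before $t_1$. At $t_1$ we then have $Y\ge1/2$ and $x=x^0+O(\eta)$. After $t_1$ the original rules apply, so Lemma 4 gives tracking from $x^0$. By absolute continuity, this event has positive probability in the original process.

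**Part 3.** Give clans $2,\dots,n$ probability $\kappa$ each, and call them *rare*. Statement (5) holds for $\kappa=0$. As $\kappa\to0$, the law of the network up to any fixed date converges to its law at $\kappa=0$. So we can fix a large $t_0$ such that, for all small $\kappa$, the following hold together with probability at least $1-\delta/2$:

- $Y(t_0)\ge1/2$;
- from date $\zeta t_0/2$ on, the averaging errors in (1) are at most $\zeta$;
- from the same date on, the non-rare types satisfy the conclusion of Lemma 2 with $\sigma=\varepsilon^3$.

By Lemma 4, it remains to show that the rare clans spoil $\varepsilon^3$-regularity with probability at most $\delta/2$.

Let $t_-=\delta/(8n\kappa)$ and $t_+=2C/\kappa$. Here $C\ge1$ comes from Lemma 2 with $\sigma=\varepsilon^3$, and we may assume $\varepsilon^3\le\delta/(8n)$. Except with probability $\delta/8$, no rare agent is born by $t_-$. Except with probability $\delta/8$, Lemma 2 covers the rare clans from $t_+/2$ on. For the dates in between, it suffices to show that at most $\varepsilon^3t_-$ agents are rare or have a rare friend by date $t_+$.

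The constants below may depend on $\varepsilon$, but not on $\kappa$. We stop the process if a rare agent is born by $t_-$ or a count bound for a non-rare type fails.

Call the agents born by $t_-$ *old*. From date $t_-/2$ on, an unfinished old agent forms a link with probability bounded below at each date. The expected number of old agents still unfinished at date $t_-+j$ is therefore $O(e^{-c_1j})$, for some $c_1>0$. The first link from an old agent to one that is not old must come from a stranger meeting. At date $t_-+j$, such a meeting has probability $O(j/t_-)$. Summing over $j$, no such link ever forms, except with probability $O(1/t_-)$.

Now *mark* agents born after $t_-$ by two rules. A rare agent is marked at birth. Any other agent is marked when it links to a stranger who is not old and is either marked or unfinished. A link to a friend of a friend does not enlarge the set of agents one can reach. By induction, an unmarked agent reaches only old agents and finished unmarked agents, so it has no rare friend.

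Fix $\beta>0$. By Lemma 2, with probability tending to 1 as $\kappa\to0$, at most $\beta t_+$ non-rare agents are unfinished at each date in $[t_-,t_+]$. Stop the process also if this fails. Let $J$ be $\beta t_+$ plus the number of marked agents.

Non-rare agents form at most $Lt_+$ stranger links in this interval. Each is uniform over at least $c_2t_-$ acceptable strangers, for some $c_2>0$. It therefore creates a mark with conditional probability at most $J/(c_2t_-)$. The expected number of rare births is at most $n\kappa t_+$. Hence
$$\mathbb E J(t_+)\le(\beta+n\kappa)\,t_+\exp\!\big(Lt_+/(c_2t_-)\big).$$
The ratio $t_+/t_-$ does not depend on $\kappa$ or $\beta$. Choose $\beta$ small and then $\kappa$ small. Markov's inequality gives $J(t_+)\le\varepsilon^3t_-$ with probability as close to 1 as required. ∎

### E. Proofs of the corollaries

Take an integer $k\ge4/\delta$ and put $\beta=1/(2k)$ and $U_a=\{x:x_a\ge1-\beta\}$. We apply Theorem 1 with an error $\delta'$ that is sufficiently small in terms of $\beta$. Since $\rho>2/3$ and $\beta\le1/8$, condition (b) gives
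$$\gamma\varepsilon\tau_o\le2\ \text{ when }x\in U_n,\qquad \gamma\varepsilon\tau_o\ge k/2\ \text{ when }x\in U_1. \tag{6}$$
When $x\in U_a$, it also gives $X_a\ge1-\delta$.

*Proof of Corollary 1.* Let $n=3$ and $(Ax)_a=x_{a-1}-2x_{a+1}$, with indices modulo 3. With $S=x_1x_2+x_2x_3+x_3x_1$,
$$\Delta_a=x_{a-1}-2x_{a+1}+S.$$
By part 3 of Theorem 1, or part 2 when the clans are equally probable, it suffices to study a curve that tracks $A$ from $(1,0,0)$.

Let $V=x_1x_2x_3$. By (a), $\dot V\le V(3S-1)+\delta'$. We have $3S<1$ except at the center of the simplex. So, for small $\delta'$, the curve never leaves $\{V\le(\beta/8)^3\}$.

In this set some coordinate is at most $\beta/8$. Outside $U_1\cup U_2\cup U_3$, the curve therefore lies in one of the disjoint closed sets
$$C_a=\{x_{a-1}\le\beta/8,\ x_a\ge\beta/2,\ x_{a+1}\ge\beta/2\}.$$
Since $0\le S\le x_{a-1}+x_{a+1}$, on $C_a$ we have $\Delta_a\le-\beta/4$ and $\Delta_{a+1}\ge\beta/4$. For $\delta'\le\beta^2/16$, it follows that $\dot x_a\le-\beta^2/16$ and $\dot x_{a+1}\ge\beta^2/16$ there. Every excursion outside $U_1\cup U_2\cup U_3$ thus has bounded length, and one that starts from $U_a$ ends in $U_{a+1}$.

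On $U_a$ we have $\Delta_{a+1}\ge1-3\beta>\delta'$. By (c), the curve cannot stay in $U_a$ forever. It therefore visits $U_1,U_2,U_3$ cyclically at arbitrarily large times. The values $\eta\ln t$ have gaps tending to zero, so (b) and (6) give the stated upper and lower limits. Finally, $\tau_o\ge1$ always. ∎

*Proof of Corollary 2.* Let $A$ be the identity matrix. When $x_a=1-\beta$,
$$\Delta_a=x_a-\sum_jx_j^2\ge(1-x_a)(2x_a-1)=\beta(1-2\beta)>0.$$
For small $\delta'$, a curve that satisfies (a) and starts within $\delta'$ of $e_a$ therefore never leaves $U_a$. Part 2 of Theorem 1 supplies the events $E_a$, and (6) gives the claim with $\tau^*=2/(\gamma\varepsilon)$. ∎

## References

[1] A. M. Alaa, K. Ahuja and M. van der Schaar, "Evolution of social networks: A microfounded model," arXiv:1508.00205, 2015.

[2] A. M. Alaa, K. Ahuja and M. van der Schaar, "A micro-foundation of social capital in evolving social networks," arXiv:1511.02429, 2015.

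[3] M. O. Jackson and B. W. Rogers, "Meeting strangers and friends of friends: How random are social networks?" *American Economic Review*, vol. 97, 2007.

[4] Y. Bramoullé, S. Currarini, M. O. Jackson, P. Pin and B. W. Rogers, "Homophily and long-run integration in social networks," *Journal of Economic Theory*, vol. 147, 2012; arXiv:1201.4564.

[5] S. Currarini, M. O. Jackson and P. Pin, "An economic model of friendship: Homophily, minorities, and segregation," *Econometrica*, vol. 77, 2009.

[6] T. Antunović, E. Mossel and M. Z. Rácz, "Coexistence in preferential attachment networks," *Combinatorics, Probability and Computing*, vol. 25, 2016.

[7] J. Haslegrave and J. Jordan, "Non-convergence of proportions of types in a preferential attachment graph with three co-existing types," *Electronic Communications in Probability*, vol. 23, 2018.

[8] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

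[9] G. P. Andrade, R. Frongillo and G. Piliouras, "Learning in matrix games can be arbitrarily complex," in *Proc. COLT*, 2021.

[10] S. Smale, "On the differential equations of species in competition," *Journal of Mathematical Biology*, vol. 3, 1976.

[11] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*, Springer, 1999.
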